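\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\numberwithin{equation}{section}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A short proof of equicontinuity\\ for projected stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borowski and Miasojedow proved that, for the Robbins--Monro algorithm projected onto a hyperrectangle, the interpolated iterates and projection terms are equicontinuous in the extended sense, and that limits of the latter are Lipschitz. We give a short, self-contained proof of this theorem. It compares the iterates with a sequence that receives the same noise but never leaves the constraint set. The argument applies to every compact convex set, and the same comparison identifies the limiting projected ODE.
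\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic approximation searches for a zero of a function $h$ that can only be evaluated with error. To prevent the iterates from escaping to infinity, one often returns them after each step to the nearest point of a compact convex set $K\subseteq\Rd$. Writing $\Pi_K$ for this projection, we arrive at the recursion
\begin{equation}\tag{SA}\label{eq:SA}
 x_{n+1}=\Pi_K\big(x_n+\gamma_n(h(x_n)+e_n+r_n)\big)\,.
\end{equation}
The step sizes $\gamma_n>0$ and the random errors $e_n,r_n\in\Rd$ are subject to the conditions
\begin{gather}
 \gamma_n\to0\,,\qquad \sum_{n=1}^\infty\gamma_n=\infty\,,
 \tag{Con-$\gamma$}\label{eq:con-gamma}\\
 \text{almost surely,}\quad r_n\to0\quad\text{and}\quad
 \sum_{n=1}^\infty\gamma_ne_n\ \text{ converges.}
 \tag{Con-$e$-$r$}\label{eq:con-er}
\end{gather}
The basic example is projected stochastic gradient descent, for which $h=-\nabla f$.

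The ODE method~\cite{Ljung,KC,KY} studies~\eqref{eq:SA} through continuous-time interpolations, and its first task is to show that these are equicontinuous. The difficulty is that~\eqref{eq:con-er} controls $(e_n)_n$ only through cancellations, with which the projection may interfere. Borowski and Miasojedow~\cite{BM} pointed out that this step is incomplete in the proof of~\cite[Theorem 5.2.1]{KY}. Their main result,~\cite[Theorem 3.1]{BM}, supplies it when $K$ is a hyperrectangle. In each coordinate, they list the times at which the projection is active, show that nearby times correspond to the same face, and sum the projection terms between these times. They leave general convex sets as an open case.

There are other approaches to the projection. Compact convex sets are considered in~\cite{MMM} for bounded noise, and in~\cite[Theorem 2.5]{NY} along the lines of~\cite{KC,KY}. One may also regard~\eqref{eq:SA} as a Skorokhod problem and use the regularity theory of reflected paths, available for intervals~\cite{KLRS}, polyhedra~\cite{DI}, and convex domains~\cite{Tanaka}. The recent work~\cite{SBM} takes this route for polyhedra, relying on the Lipschitz continuity of the Skorokhod map.

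Our aim is to prove~\cite[Theorem 3.1]{BM} without examining what happens at the boundary at all. The only property of $\Pi_K$ that we need is that it does not increase the distance to a point of $K$. There are no coordinates, faces, or hitting times in the proof, and no result on reflected paths is invoked. Equicontinuity and the Lipschitz property come from one estimate, which holds for every compact convex set.

The ingredients have precedents in the theory of Moreau's sweeping process~\cite{Moreau}. Absorbing an additive perturbation into a translation of the set, and measuring distances from the center of a ball contained in all the translates, are standard devices there, typically used to bound the variation of a solution; see~\cite{MM,CMR}. An interior ball plays a similar role in~\cite{Tanaka}. Our point is that, with the ball placed next to the current iterate, the triangle inequality gives the whole theorem, and no bound on the variation is needed.

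Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:res} contains the main result, Theorem~\ref{theo:main}, and its proof, followed by the identification of the limiting ODE. In Section~\ref{sec:app} we deduce the convergence of~\eqref{eq:SA}.

\section{Preliminary concepts}\label{sec:prelim}

Throughout, $K\subseteq\Rd$ is nonempty, compact, and convex, and $B(c,\rho)$ is the closed Euclidean ball with center $c$ and radius $\rho$. The projection $p=\Pi_K(x)$ is the point of $K$ characterized by $\langle x-p,y-p\rangle\le0$ for all $y\in K$. Expanding $|(x-p)-(y-p)|^2$ gives the familiar inequality
\begin{equation}\label{eq:proj}
 |\Pi_K(x)-y|\le|x-y|\qquad\text{for } x\in\Rd,\ y\in K\,.
\end{equation}

The algorithm may start anywhere in $\Rd$; if the starting point is outside $K$, the function $h$ may be given any value there. Our estimates involve only the iterates with $n\ge2$, and these lie in $K$. We split each step into a drift $u_n$, a noise $v_n$, and a projection term $P_n$:
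\begin{equation}\label{eq:uvP}
 u_n=\gamma_n(h(x_n)+r_n)\,,\qquad v_n=\gamma_ne_n\,,\qquad
 P_n=u_n+v_n-(x_{n+1}-x_n)\,.
\end{equation}
Let $t_0=0$ and $t_n=\gamma_1+\dots+\gamma_n$. The interpolations studied in~\cite{BM} are given, for $t\ge0$, by
\begin{equation}\label{eq:XZ}
 X_n(t)=x_j\,,\qquad Z_n(t)=\sum_{k=1}^{j}P_k\,,\qquad
 \text{where } t+t_{n-1}\in[t_{j-1},t_j)\,.
\end{equation}
Since these functions have jumps, the relevant notion of equicontinuity is an asymptotic one.

\begin{defin}\label{def:equi}
Functions $f_n:[0,\infty)\to\Rd$ are equicontinuous in the extended sense if, for every $T>0$,
\[
 \lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\
 \sup\big\{|f_n(t)-f_n(s)| : s,t\in[0,T],\ |t-s|\le\delta\big\}=0\,.
\]
\end{defin}

This implies the condition written in~\cite[Definition 2.1]{BM}, where the upper limit is taken for fixed $s$ and $t$. By the extended Arzel\`a--Ascoli theorem~\cite[Section 4.2]{KY}, if $(f_n)_n$ satisfies Definition~\ref{def:equi} and $(f_n(0))_n$ is bounded, then a subsequence converges locally uniformly to a continuous function. We use this theorem only in Section~\ref{sec:app}.

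Finally, the normal and tangent cones at $x\in K$ are
\begin{align*}
 N_K(x)&=\{b\in\Rd:\langle b,x-c\rangle\ge0\text{ for all }c\in K\}\,,\\
 T_K(x)&=\{w\in\Rd:\langle w,b\rangle\le0\text{ for all }b\in N_K(x)\}\,,
\end{align*}
and the projected ODE associated with~\eqref{eq:SA} is
\begin{equation}\label{eq:ode}
 \dot X(t)=h(X(t))-z(t)\,,\qquad z(t)\in N_K(X(t))\qquad\text{for a.e. }t\ge0\,.
\end{equation}

\section{Results}\label{sec:res}

Taking $K=\prod_{l=1}^d[a_l,b_l]$ in the following statement gives~\cite[Theorem 3.1]{BM}.

\begin{theo}\label{theo:main}
Assume~\eqref{eq:con-gamma} and~\eqref{eq:con-er}. Let $K\subseteq\Rd$ be nonempty, compact, and convex, let $h:K\to\Rd$ satisfy $|h|\le H$, and let $(x_n)_n$ follow~\eqref{eq:SA} from an arbitrary starting point. Then, almost surely:
\begin{itemize}
 \item[(i)] $(X_n)_n$ and $(Z_n)_n$ are equicontinuous in the extended sense;
 \item[(ii)] every pointwise limit of a subsequence of $(X_n)_n$ is $H$-Lipschitz, and every pointwise limit of a subsequence of $(Z_n)_n$, or of $(Z_n-Z_n(0))_n$, is $2H$-Lipschitz.
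\end{itemize}
\end{theo}

The idea is as follows. Suppose that the partial sums of the noise from time $i$ onward have norm at most $\ve$. Start a second sequence near $x_i$, at depth $\ve$ inside $K$, and move it by the noise alone. It stays in $K$, so projecting can only bring the iterates closer to it. The noise is common to both sequences, so only the drift can pull them apart. The next lemma records this.

\begin{lem}\label{lem:comp}
There is a constant $C\ge1$, depending only on $K$, with the following property. Let $i\le j$, $x_i\in K$, and $\ve\ge0$, and suppose that
\[
 x_{k+1}=\Pi_K(x_k+u_k+v_k)\quad\text{and}\quad|v_i+\dots+v_k|\le\ve
 \qquad\text{for } i\le k<j\,.
\]
Then
\[
 |x_j-x_i|\le\sum_{k=i}^{j-1}|u_k|+C\ve\,.
\]
\end{lem}

\begin{proof}
Suppose that $K$ contains a ball $B(o,\rho)$ with $\rho>0$, as a hyperrectangle does. Put $D=\diam K$, $C=1+2D/\rho$, and $\lambda=\ve/\rho$. We may assume $\lambda\le1$, since otherwise $C\ve\ge D$. The point $c=(1-\lambda)x_i+\lambda o$ satisfies $|c-x_i|\le\lambda D$, and by convexity
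\[
 B(c,\ve)=(1-\lambda)x_i+\lambda B(o,\rho)\subseteq K\,.
\]
Hence the points $y_k=c+\sum_{l=i}^{k-1}v_l$, $i\le k\le j$, belong to $K$, and~\eqref{eq:proj} gives
\begin{equation}\label{eq:key}
 |x_{k+1}-y_{k+1}|\le|x_k+u_k+v_k-y_{k+1}|=|x_k-y_k+u_k|\,.
\end{equation}
Thus $|x_j-y_j|\le|x_i-c|+\sum_{k=i}^{j-1}|u_k|$, and
\[
 |x_j-x_i|\le|x_j-y_j|+|y_j-c|+|c-x_i|\le\sum_{k=i}^{j-1}|u_k|+\ve+2\lambda D\,,
\]
which is the claim.

If $K$ has empty interior, take the balls within its affine hull, and replace each $v_k$ by its orthogonal projection onto the linear subspace parallel to that hull. This neither changes the points $x_k$ nor increases $|v_i+\dots+v_k|$, so the same proof applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Fix an outcome for which the convergences in~\eqref{eq:con-er} hold. By the Cauchy criterion,
\[
 \ve_n:=\sup_{m\ge l\ge n}\big(\gamma_l+|r_l|+|v_l+\dots+v_m|\big)\longrightarrow0\,.
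\]
Therefore the nondecreasing functions
\[
 \omega_n(\delta):=(H+\ve_n)(\delta+2\ve_n)+C\ve_n
\]
satisfy $\omega_n(\delta)\to H\delta$ for each $\delta\ge0$.

Let $n\ge2$ and $0\le s\le t$, and let $i$ and $j$ be the indices that~\eqref{eq:XZ} assigns to $s$ and $t$, so that $n\le i\le j$. Then
\begin{equation}\label{eq:time}
 \sum_{k=i}^{j}\gamma_k=t_j-t_{i-1}\le t-s+\gamma_i+\gamma_j\le t-s+2\ve_n\,,
\end{equation}
and $|u_k|\le(H+\ve_n)\gamma_k$ for $k\ge n$. By Lemma~\ref{lem:comp}, both $|x_j-x_i|$ and $|x_{j+1}-x_{i+1}|$ are at most $\omega_n(t-s)$. So is $|\sum_{k=i+1}^j(u_k+v_k)|$, because $C\ge1$. Now $X_n(t)-X_n(s)=x_j-x_i$, while by~\eqref{eq:uvP}
\begin{equation}\label{eq:Zinc}
 Z_n(t)-Z_n(s)=\sum_{k=i+1}^{j}(u_k+v_k)-(x_{j+1}-x_{i+1})\,.
\end{equation}
We conclude that
\[
 |X_n(t)-X_n(s)|\le\omega_n(t-s)\,,\qquad|Z_n(t)-Z_n(s)|\le2\omega_n(t-s)\,.
\]
Taking the supremum over $t-s\le\delta$ and letting $n\to\infty$, then $\delta\downarrow0$, gives (i). Letting $n\to\infty$ along the subsequence, with $s$ and $t$ fixed, gives (ii).
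\end{proof}

The main theorem is now proved. For continuous $h$, the square of~\eqref{eq:key} also identifies the limits. This extends~\cite[Proposition 3.2]{BM} to compact convex sets.

\begin{prop}\label{prop:ode}
In the setting of Theorem~\ref{theo:main}, let $h$ be continuous. Almost surely, whenever $X_n\to X$ locally uniformly along a subsequence, the functions $X$ and $z:=h(X)-\dot X$ satisfy~\eqref{eq:ode}, and
\[
 Z_n(t)-Z_n(0)\longrightarrow\int_0^tz(\tau)\,d\tau\qquad\text{for all }t\ge0
\]
along that subsequence. Moreover, $\dot X=\Pi_{T_K(X)}(h(X))$ almost everywhere.
\end{prop}

\begin{proof}
We keep the notation of the previous proof and take limits along the subsequence. The function $X$ is Lipschitz with values in $K$, so $z$ is defined almost everywhere. Fix $0\le s\le t$. For a continuous function $F$ on $K$, the sum $\sum_{k=i}^{j-1}\gamma_kF(x_k)$ differs from $\int_s^tF(X_n)\,d\tau$ by at most $2\ve_n\max|F|$. Hence
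\begin{equation}\label{eq:riemann}
 \sum_{k=i}^{j-1}\gamma_kF(x_k)\longrightarrow\int_s^tF(X)\,d\tau\,.
\end{equation}
By~\eqref{eq:proj} we also have
\begin{equation}\label{eq:step}
 |x_{k+1}-x_k|\le|u_k+v_k|\longrightarrow0\,,
\end{equation}
so shifting the indices in~\eqref{eq:Zinc} by one does not affect the limit. The contributions of $r_k$ and $v_k$ to~\eqref{eq:Zinc} are $O(\ve_n)$. Thus $Z_n(t)-Z_n(s)\to\int_s^th(X)\,d\tau-X(t)+X(s)=\int_s^tz\,d\tau$.

Next, fix $c$ in the relative interior of $K$. If $K$ has empty interior, modify $v_k$ as in Lemma~\ref{lem:comp}. For large $n$ all the points $y_k=c+\sum_{l=i}^{k-1}v_l$, $k\ge i$, lie in $K$, so~\eqref{eq:key} holds and
\[
 |x_{k+1}-y_{k+1}|^2-|x_k-y_k|^2\le2\langle x_k-y_k,u_k\rangle+|u_k|^2
 =2\gamma_k\langle x_k-c,h(x_k)\rangle+O(\gamma_k\ve_n)\,,
\]
uniformly in $k\ge i$. Summing over $i\le k<j$ and using~\eqref{eq:time} and~\eqref{eq:riemann}, we obtain
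\[
 |X(t)-c|^2-|X(s)-c|^2\le2\int_s^t\langle X-c,h(X)\rangle\,d\tau\,.
\]
Let $X$ be differentiable at $s>0$. Dividing by $t-s$ and letting $t\downarrow s$ gives $\langle z(s),X(s)-c\rangle\ge0$. The relative interior is dense in $K$, so $z(s)\in N_K(X(s))$.

Finally, for every $b\in N_K(X(s))$ the function $\langle b,X(\cdot)\rangle$ has a maximum at $s$, whence $\langle b,\dot X(s)\rangle=0$. Therefore $\dot X(s)\in T_K(X(s))$, and $\langle z(s),w-\dot X(s)\rangle=\langle z(s),w\rangle\le0$ for all $w\in T_K(X(s))$. This says that $\dot X(s)$ is the projection of $h(X(s))$ onto $T_K(X(s))$.
\end{proof}

\section{Applications}\label{sec:app}

Convergence of~\eqref{eq:SA} on a compact convex set now follows by the usual Lyapunov and upcrossing argument; compare~\cite{KY} and~\cite[Theorem 3.5]{MMM}. We give the details.

\begin{theo}\label{theo:conv}
In the setting of Theorem~\ref{theo:main}, let $h$ be continuous. Let $V$ be a real $C^1$ function on a neighborhood of $K$ such that
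\[
 W(x):=\big\langle\nabla V(x),\Pi_{T_K(x)}(h(x))\big\rangle\le0\qquad\text{for }x\in K\,,
\]
and put $S=\{x\in K:W(x)=0\}$. If $V(S)$ has empty interior, then, almost surely, $(V(x_n))_n$ converges and $\dist(x_n,S)\to0$.
\end{theo}

\begin{proof}
Fix an outcome as before. By Theorem~\ref{theo:main} and the Arzel\`a--Ascoli theorem, every subsequence of $(X_n)_n$ has a further subsequence converging locally uniformly. For any such limit $X$, the function $V\circ X$ is Lipschitz, and by Proposition~\ref{prop:ode} its derivative is $W(X)$ almost everywhere. So $V\circ X$ is nonincreasing, and if it is constant on $[0,1]$, then $X(t)\in S$ for a.e.\ $t\in[0,1]$.

Suppose that $(V(x_n))_n$ does not converge. Choose $a<b$ strictly between its lower and upper limits, with $a\notin V(S)$. There are indices $n_k\to\infty$ and $m_k>n_k$ such that
\[
 V(x_{n_k})\le a<V(x_l)\quad\text{for }n_k<l\le m_k\,,\qquad V(x_{m_k})>b\,.
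\]
By~\eqref{eq:step}, $V(x_{n_k})\to a$. Pass to a subsequence with $X_{n_k}\to X$ locally uniformly. Then $V\circ X\le V(X(0))=a$, so $V\circ X_{n_k}<b$ on $[0,1]$ for large $k$. Thus $X_{n_k}$ does not reach the index $m_k$ by time $1$, and $V\circ X_{n_k}\ge V(x_{n_k})$ on $[0,1]$. In the limit, $V\circ X=a$ on $[0,1]$. Hence $a\in V(S)$, a contradiction.

It follows that $(V(x_n))_n$ converges, so $V\circ X$ is constant for every limit $X$. Each cluster point of $(x_n)_n$ equals $X(0)$ for some such $X$, and so lies in the closure of $S$. As $K$ is compact, $\dist(x_n,S)\to0$.
\end{proof}

For projected stochastic gradient descent with a $C^1$ objective $f$, take $V=f$. Then $W(x)=-|\Pi_{T_K(x)}(-\nabla f(x))|^2$, and $S$ is the set of constrained stationary points, $\{x\in K:-\nabla f(x)\in N_K(x)\}$. We do not revisit the proximal algorithms of~\cite[Theorem 4.2]{BM}.

We close with a comment on the hypothesis of Theorem~\ref{theo:conv}. As in~\cite{MMM}, it concerns $V(S)$. The printed statement of~\cite[Theorem 4.1]{BM} asks instead that $S$ have empty interior. This appears to be a misprint, since that condition is not sufficient. Take $K=[0,1]^2$, $h(p,q)=(pq,-pq)$, and $V(p,q)=q$, so that $W=-pq$ and $S=\{pq=0\}$. Let $\gamma_n=n^{-1/2}$ and $x_1=(0,0)$. Obtain $x_{n+1}$ from $x_n$ by moving a distance $\gamma_n|h(x_n)|+\gamma_n^2$ along the triangle $(0,0)\to(0,1)\to(1,0)\to(0,0)$, stopping early if the next vertex is reached. The field $h$ vanishes on the legs. On the hypotenuse it points toward $(1,0)$, and its length is at most the distance to that vertex. Hence~\eqref{eq:SA} holds with $e_n=0$ and $|r_n|\le\gamma_n$. Since $\sum_n\gamma_n^2=\infty$, the sequence goes around the triangle infinitely often, and $(\frac12,\frac12)$ is a cluster point at positive distance from $S$.

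\begin{thebibliography}{99}

\bibitem{BM} M.~Borowski and B.~Miasojedow. Convergence of projected stochastic approximation algorithm, 2025. arXiv:2501.08256.

\bibitem{CMR} C.~Castaing, N.~Marie, and P.~Raynaud de Fitte. Sweeping processes perturbed by rough signals, 2017. arXiv:1702.06495.

\bibitem{DI} P.~Dupuis and H.~Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics Stochastics Rep.}, 35:31--62, 1991.

\bibitem{KLRS} \L.~Kruk, J.~Lehoczky, K.~Ramanan, and S.~Shreve. An explicit formula for the Skorokhod map on $[0,a]$. \emph{Ann. Probab.}, 35:1740--1768, 2007.

\bibitem{KC} H.~J. Kushner and D.~S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, New York, 1978.

\bibitem{KY} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, New York, second edition, 2003.

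\bibitem{Ljung} L.~Ljung. Analysis of recursive stochastic algorithms. \emph{IEEE Trans. Automat. Control}, 22:551--575, 1977.

\bibitem{MMM} S.~Majewski, B.~Miasojedow, and E.~Moulines. Analysis of nonsmooth stochastic approximation: the differential inclusion approach, 2018. arXiv:1805.01916.

\bibitem{MM} M.~D.~P. Monteiro Marques. \emph{Differential Inclusions in Nonsmooth Mechanical Problems: Shocks and Dry Friction}. Birkh\"auser, Basel, 1993.

\bibitem{Moreau} J.~J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differential Equations}, 26:347--374, 1977.

\bibitem{NY} N.~N. Nguyen and G.~Yin. Stochastic approximation with discontinuous dynamics, differential inclusions, and applications, 2021. arXiv:2108.12652.

\bibitem{SBM} R.~Singh, V.~S. Borkar, and E.~Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise, 2026. arXiv:2609.34791.

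\bibitem{Tanaka} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.}, 9:163--177, 1979.

\end{thebibliography}

\end{document}
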